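# On the Mutual Information Capacity of Linear Precoders with Arbitrary Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the largest mutual information that a power-limited linear map can pass through a vector Gaussian channel when the input distribution is arbitrary. We show that an explicit concave program determines this quantity up to a universal constant, for every input of finite variance, every channel and every power budget. For finitely supported inputs, rounding the program gives a polynomial-time constant-factor approximation of the optimal precoder. When the information is large, the loss is at most a factor of four in power, up to lower-order terms. We also show that approximation beyond the ratio $1-\sqrt{2/(\pi e)}\approx0.516$ is NP-hard. The problem therefore has a constant-factor approximation but, unless P = NP, no approximation scheme.

## 1 Introduction

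Choosing a linear map that preserves as much information as possible is a basic task in several fields. It is called infomax in neural modelling [2], precoder design in communications [3, 4], and projection design in compressive sensing [7, 8]. For a Gaussian input the answer is water-filling. Signal constellations, sparse signals and datasets are not Gaussian, and for them the covariance does not determine the answer.

Payaró and Palomar [3] characterized the left singular vectors and the singular values of the optimal precoder. They left the right singular vectors as an open problem, and gave an NP-hardness analysis in the high-SNR limit. This leaves the question of how close to the optimum an efficient design can come. We answer it up to the value of a constant.

Earlier work gives stationarity conditions and iterative methods [4, 7], concavity in the Gram matrix of the precoded channel [5], and nonconvex surrogates built from pairwise distances [6]. Concavity in the Gram matrix does not settle the matter, because the attainable Gram matrices generally form a nonconvex set. To our knowledge, no constant-factor guarantee was known for general inputs, even for a single measurement.

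## 2 Notation, Background, and Motivation

Let $X\in\mathbb R^d$ satisfy $\mathbb E|X|^2<\infty$. We write $X'$ for an independent copy and $\mathbb E'$ for the expectation over $X'$ alone. Logarithms are natural, and $D(\cdot\|\cdot)$ is relative entropy. The receiver observes
$$Z=HWX+\xi,\qquad \xi\sim\mathcal N(0,\mathrm{Id}),$$
where the real channel matrix $H$ is fixed and $W$ is to be designed. Put
$$I(W)=I(X;Z),\qquad \mathrm{MMI}(F)=\sup_{\mathrm{Tr}(W^TW)\le F}I(W),\qquad F>0 .$$
By the singular value decomposition, we may assume that $H=\mathrm{diag}(h_1,\dots,h_k)$ with $h_1\ge\dots\ge h_k>0$. The rows of $W$ are $w_1,\dots,w_k$.

When $H=\mathrm{Id}$, this is the maximum mutual information of a linear layer of width $k$, which Foggo and Yu [1] computed for Gaussian $X$. They pass from $W$ to $W^TW$, so that the width survives only as a bottleneck on the number of water-filled modes. For standard Gaussian data, a bottleneck of width $n$ with budget $F$ carries
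$$\frac n2\log\Big(1+\frac Fn\Big),\tag{1}$$
and parallel components add. We will apply this accounting to each difference $X-X'$ separately.

Several other ingredients have known sources. Kernels that decay like $|x-x'|^{-k}$ govern typical $k$-dimensional projections in the dimension profiles of Falconer and Howroyd [11]. Pairwise bounds for mixtures appear in [9, 10]. Gaussian rounding of semidefinite relaxations is standard [12]. Our hardness proof adapts the reduction of Briët, Regev and Saket [13], which builds on [14].

## 3 The Bottleneck and Pairwise Differences

Call a tuple $S=(S_1,\dots,S_k)$ of positive semidefinite $d\times d$ matrices *feasible* if $\sum_j\mathrm{Tr}\,S_j\le F$. There is no rank constraint. For $\delta\in\mathbb R^d$, define
$$u_S(\delta)=\sum_{j}h_j^2\,\delta^TS_j\delta,\qquad A_S(\delta)=\frac12\sum_{j}\log\big(1+h_j^2\,\delta^TS_j\delta\big).$$
Our main object is the program
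$$\Phi(S)=-\mathbb E\log\mathbb E'e^{-A_S(X-X')},\qquad \mathcal C(F)=\max_{S\text{ feasible}}\Phi(S).\tag{2}$$

If $H=\mathrm{Id}$ and the $S_j$ are equal, then $A_S(\delta)$ is (1) with width $k$ and budget $u_S(\delta)$. The bottleneck has thus moved from the constraint set into the objective, where it does not obstruct concavity. Indeed, $-A_S(\delta)$ is convex in $S$, and $\log\mathbb E'\exp$ is convex and increasing, so $\Phi$ is concave.

Dominated convergence shows that $\Phi$ is continuous. Since $\Phi(0)=0$ and $A_S\le A_{S/4}+k\log2$, we also have
$$\Phi(S)\le4\Phi(S/4),\qquad \Phi(S)\le\Phi(S/4)+k\log 2.\tag{3}$$

The *Gaussian precoder* of $S$ is the random matrix with independent rows $w_j\sim\mathcal N(0,S_j)$. It satisfies
$$\mathbb E_W\,e^{-|HW\delta|^2/8}=e^{-A_{S/4}(\delta)}.\tag{4}$$

Finally, with $\chi_k^2$ a chi-squared variable with $k$ degrees of freedom, put
$$\alpha_k=\mathbb E\min\{\chi_k^2/k,\,1\}<1 .$$
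Thus $\alpha_1=1-\sqrt{2/(\pi e)}=0.5160\ldots$ and $\alpha_2=1-1/e$.

## 4 Linear Precoders with Arbitrary Inputs

We first compare $\mathrm{MMI}$ with $\mathcal C$ up to additive terms. We then remove those terms, and finally consider inputs with symmetries.

### 4.1 High Information Case

For fixed $W$, let $\varphi_x$ be the density of $\mathcal N(HWx,\mathrm{Id})$, and put
$$\beta_W(x)=-\log\mathbb E'e^{-|HW(x-X')|^2/8},\qquad B(W)=\mathbb E\,\beta_W(X).$$
The first lemma collects known bounds [9, 10]. All lemmas are proved in the appendix.

**Lemma 1.** *For every density $q$, we have $B(W)\le I(W)\le\mathbb E\,D(\varphi_X\|q)$. For every mixture $q=\int q_\theta\,d\pi(\theta)$,*
$$D(\varphi_x\|q)\le-\log\int e^{-D(\varphi_x\|q_\theta)}\,d\pi(\theta).$$

The second lemma provides one density that describes every noisy difference vector at nearly its bottleneck cost. For integers $m\ge1$, put
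$$\kappa_m=(1+1/m)^2,\qquad c_m=m^2\log(1+2m^2)+\frac{\pi^2m^2}3+\frac{m+1}2\log m .$$

**Lemma 2.** *Let $\mathrm{Tr}(W^TW)\le F$ and $m\ge1$. There are a feasible $S$ and a density $q$ on $\mathbb R^k$ such that, for every $\delta\in\mathbb R^d$,*
$$u_S(\delta)=|HW\delta|^2,\qquad D(\varphi_\delta\|q)\le\kappa_mA_S(\delta)+c_m .$$

**Theorem 1.** *For every input, channel and budget, and every $m\ge1$,*
$$\mathcal C(F/4)-\log2\ \le\ \mathrm{MMI}(F)\ \le\ \kappa_m\,\mathcal C(F)+c_m .$$

*Proof.* Fix $W$ within the budget, and take $S$ and $q$ from Lemma 2. Put
$$\bar q(z)=\mathbb E'q(z-HWX'),\qquad a(x)=-\log\mathbb E'e^{-A_S(x-X')}\ge0 .$$
The mixture bound of Lemma 1, followed by Jensen's inequality for the power $\kappa_m\ge1$, gives
$$D(\varphi_x\|\bar q)\le c_m-\log\mathbb E'e^{-\kappa_mA_S(x-X')}\le c_m+\kappa_m a(x).\tag{5}$$
Averaging over $x$ yields $I(W)\le\kappa_m\Phi(S)+c_m$, which proves the upper bound.

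For the lower bound, let $W$ be the Gaussian precoder of any feasible $S$, and let $T=\mathrm{Tr}(W^TW)$. Then $\mathbb ET\le F$. The median of a convex function of a Gaussian vector is at most its mean [15], so $\mathbb P(T\le F)\ge\frac12$. Conditioning on this event therefore increases the expectation in (4) by a factor of at most 2. By Jensen's inequality,
$$\mathbb E\big[B(W)\mid T\le F\big]\ge-\mathbb E\log\Big(2\,\mathbb E'e^{-A_{S/4}(X-X')}\Big)=\Phi(S/4)-\log2.\tag{6}$$
Now use $I\ge B$ and maximize over $S$. ∎

To interpret the upper bound, define
$$\Delta(M)=\min_{m\ge1}\Big(\frac{2M}m+c_m\Big)=O\big(1+M^{2/3}\log(2+M)\big).$$
Since $1/\kappa_m\ge1-2/m$, Theorem 1 implies
$$\mathcal C(F)\ge\mathrm{MMI}(F)-\Delta\big(\mathrm{MMI}(F)\big).\tag{7}$$
The error is sublinear in the information and depends on nothing else. Up to this error, the optimal information curve lies between two copies of $\mathcal C$ that are a factor of four in power, or about 6 dB, apart.

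### 4.2 General Case

When little information passes through the channel, the additive terms of Theorem 1 dominate. In this regime much of the information may lie in detecting a rare, distant input. One more concave term accounts for this.

Put $c=4.4$, which exceeds $c_1$, and define
$$\Lambda(S)=\min\Big\{c,\ \inf_{x_0,\eta}\Big[-\log(1-\eta)+\mathbb E\min\big\{\tfrac12u_S(X-x_0),\ c+\log\tfrac1\eta\big\}\Big]\Big\}.$$
Here $x_0$ ranges over the support of $X$, and $0<\eta<1$. As an infimum of continuous concave functions, $\Lambda$ is concave and upper semicontinuous.

**Lemma 3.** *If $W$ is the Gaussian precoder of $S$, then $\Lambda(S)\le47\,\mathbb E B(W)$.*

**Theorem 2.** *Let $\Psi=4\Phi+\Lambda$. For every input, channel and budget,*
$$\mathrm{MMI}(F)\ \le\ \max_{S\text{ feasible}}\Psi(S)\ \le\ 94\,\mathrm{MMI}(F).$$

*Proof.* Fix $W$ within the budget, and take $S$, $\bar q$ and $a$ as in (5) with $m=1$. Then $I(W)\le4\Phi(S)+c$.

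Next consider the density $q'=(1-\eta)\varphi_{x_0}+\eta\bar q$. Keeping one component at a time gives
$$\begin{aligned}D(\varphi_x\|q')&\le\min\big\{\tfrac12u_S(x-x_0)-\log(1-\eta),\ \log\tfrac1\eta+c+4a(x)\big\}\\&\le-\log(1-\eta)+\min\big\{\tfrac12u_S(x-x_0),\ c+\log\tfrac1\eta\big\}+4a(x).\end{aligned}$$
Average over $x$ and take the infimum over $x_0$ and $\eta$. Together with the first bound, this gives $I(W)\le\Psi(S)$.

Conversely, let $W$ be the Gaussian precoder of a feasible $S$. By (4) and Jensen's inequality, $\mathbb EB(W)\ge\Phi(S/4)$. With (3) and Lemma 3, this yields
$$\Psi(S)\le63\,\mathbb EB(W).\tag{8}$$

It remains to enforce the budget. Let $\rho=\max\{1,\mathrm{Tr}(W^TW)/F\}$ and $\bar W=W/\sqrt\rho$. Then $\bar W$ is within the budget, and Jensen's inequality for the power $\rho$ gives
$$B(W)\le\rho\,B(\bar W)\le\rho\,\mathrm{MMI}(F).\tag{9}$$
We can write $\mathrm{Tr}(W^TW)/F=\sum_i\lambda_ig_i^2$, where the $g_i$ are standard Gaussians, $\lambda_i\ge0$ and $\sum_i\lambda_i\le1$. By convexity,
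$$\mathbb E\rho\le\mathbb E\max\{1,g_1^2\}=2-\alpha_1<1.484,\qquad \mathbb E\rho^2\le1+\mathbb Eg_1^4=4.\tag{10}$$
Since $63\cdot1.484<94$, the result follows from (8)–(10). ∎

### 4.3 Invariant Case

Concavity lets symmetries of the data pass to the design.

**Theorem 3.** *Suppose that the law of $X$ is invariant under a closed group $\mathcal G$ of orthogonal matrices. Then each of $\Phi$ and $\Psi$ has a feasible maximizer in which every $S_j$ commutes with $\mathcal G$. If $\mathcal G$ acts irreducibly, these $S_j$ are multiples of the identity.*

*Proof.* For $U\in\mathcal G$, replacing every $S_j$ by $U^TS_jU$ preserves feasibility, $\Phi$ and $\Lambda$. Averaging a maximizer over Haar measure on $\mathcal G$ cannot decrease a concave objective, and it produces matrices that commute with $\mathcal G$. Their eigenspaces are $\mathcal G$-invariant, which gives the last claim. ∎

For independent, identically distributed, symmetric coordinates, isotropic random rows with a suitable power allocation are therefore optimal to within the losses of Theorems 1 and 2. For example, if $X$ is uniform on $\{\pm1\}^d$, then
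$$\mathcal C(F)=\max_{p_j\ge0,\ d\sum_jp_j\le F}\ -\log\Big(2^{-d}\sum_{i=0}^d\binom di\prod_{j=1}^k(1+4ih_j^2p_j)^{-1/2}\Big).$$
This program has only $k$ variables and $d+1$ terms.

For data invariant under cyclic shifts, the $S_j$ may be taken circulant, so that the rows are filtered white noise. This is close in spirit to the bandwise random projections proposed for images in [8].

## 5 Polynomial-Time Precoder Design

An *instance* consists of $N$ points of $\mathbb R^d$, their probabilities, the gains $h_j$ and the budget $F$, all rational. Empirical distributions of datasets are included.

**Theorem 4.** *There is a randomized polynomial-time algorithm that outputs a matrix $W$ with $\mathrm{Tr}(W^TW)\le F$ such that, with probability at least $0.99$,*
$$I(W)\ge\max\Big\{\frac{\mathrm{MMI}(F)}{100},\ \mathcal C(F/4)-1\Big\}.$$

*Proof.* The functions $\Phi$ and $B$ are explicit finite sums. To evaluate $\Lambda$, fix one of the $N$ choices of $x_0$. The infimum over $\eta$ then equals the minimum of
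$$\tfrac12\mathbb E\big[u_S(X-x_0)\mathbf 1_{X\notin Q}\big]+cp+(1+p)\log(1+p)-p\log p,\qquad p=\mathbb P(X\in Q),$$
over the at most $N+1$ superlevel sets $Q$ of $u_S(\cdot-x_0)$ in the support. All three functions can thus be evaluated in polynomial time. Their Lipschitz constants on the feasible sets are at most $2^{\mathrm{poly}}$, where poly is a polynomial in the instance size.

We may assume that $X$ has two distinct atoms $x_1,x_2$, with masses $p_1,p_2$. Then $\Phi(S)\ge p_1p_2(1-e^{-A_S(x_1-x_2)})$, so $\max\Phi\ge2^{-\mathrm{poly}}$. The ellipsoid method [16] therefore maximizes both concave objectives to any fixed relative or additive accuracy in polynomial time.

Write $M=\mathrm{MMI}(F)$. First find a feasible $S$ with $\Psi(S)\ge0.99\max\Psi\ge0.99M$. Draw its Gaussian precoder $W$, and form $\bar W$ as in Theorem 2. Let $p_0=\mathbb P(B(\bar W)\ge M/99)$. By (8)–(10) and the Cauchy–Schwarz inequality,
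$$\frac{0.99M}{63}\le\mathbb E\big[\rho B(\bar W)\big]\le\frac{1.484M}{99}+2M\sqrt{p_0}.$$
Hence $p_0\ge10^{-7}$. With probability at least $0.999$, a constant number of draws contains a candidate with $B\ge M/99$.

Second, find a feasible $S$ with $\Phi(S/4)\ge\mathcal C(F/4)-0.1$. Draw its Gaussian precoder, and discard the draws that exceed the budget. Each draw is kept with probability at least $\frac12$. Since $0\le B\le\log N$, Markov's inequality shows that a kept draw has $B$ at least its conditional mean minus $0.1$ with probability at least $0.1/(\log N+0.1)$. By (6), with probability at least $0.999$, some candidate among $O(\log N)$ draws has $B\ge\mathcal C(F/4)-0.9$.

Output the candidate with the largest $B$, and use $I\ge B$. The slack in both bounds absorbs the error of sampling and computing with polynomially many bits. ∎

We can draw three consequences from (3) and (7). With $M=\mathrm{MMI}(F)$ and $M'=\mathrm{MMI}(F/4)$, the output satisfies
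$$I(W)+1\ \ge\ \max\Big\{M'-\Delta(M'),\ \ \tfrac14\big(M-\Delta(M)\big),\ \ M-\Delta(M)-k\log2\Big\}.$$
Up to lower-order terms, the algorithm therefore matches the optimum at a quarter of the power, obtains at least a quarter of the optimal information, and loses at most one bit per subchannel. In particular, its approximation ratio tends to 1 as $M/k\to\infty$.

## 6 Hardness of Precoder Design

We now show that some constant loss is unavoidable, even for a single layer of fixed width. Given a finite list of vectors, let $a$ be uniform on the list and put
$$\mathrm{val}(W)=\mathbb E\min\{|Wa|^2,1\}.$$

**Lemma 4.** *Fix $k\ge1$ and $\varepsilon\in(0,1)$. Consider rational lists and budgets $F$ such that $\mathbb E|Wa|^2\le1$ for every $k$-row matrix $W$ within the budget. It is NP-hard to distinguish the following cases.*

- *Yes: some $W$ within the budget has $Wa\in\{\pm e_1\}$ for every listed $a$.*
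- *No: every $W$ within the budget has $\mathrm{val}(W)\le\alpha_k+3\varepsilon$.*

**Theorem 5.** *Fix $k\ge1$, $H=\mathrm{Id}_k$ and a ratio greater than $\alpha_k$. It is NP-hard to approximate $\mathrm{MMI}(F)$ within this ratio. No randomized polynomial-time algorithm finds a precoder attaining this ratio unless $\mathrm{NP}=\mathrm{RP}$.*

*Proof.* Take an instance from Lemma 4. Let $R$ be a large integer, and choose a rational $\eta$ with $R^2/2-1\le\log(1/\eta)\le R^2/2$. Let $X=RUa$, where $U\sim\mathrm{Bernoulli}(\eta)$ is independent of $a$. Put $\theta=\eta R^2/2$. Below, $o(1)$ refers to $R\to\infty$ and is uniform over instances.

Fix $W$ within the budget. The output density is $p=(1-\eta)\varphi_0+\eta p_1$, where $p_1=\mathbb E_a\varphi_{Ra}$. The chain rule gives
$$I(W)=(1-\eta)D(\varphi_0\|p)+\eta D(p_1\|p)+\eta I(a;Z\mid U=1).$$
We bound the three terms in turn. First, $D(\varphi_0\|p)\le-\log(1-\eta)$. Second, by joint convexity,
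$$D(p_1\|p)\le\mathbb E_aD\big(\varphi_{Ra}\,\big\|\,(1-\eta)\varphi_0+\eta\varphi_{Ra}\big)\le-\log(1-\eta)+\tfrac{R^2}2\mathrm{val}(W).$$
Third, $\mathbb E|RWa|^2\le R^2$, so the Gaussian maximum-entropy bound gives $I(a;Z\mid U=1)\le\frac k2\log(1+R^2/k)$. This is the bottleneck formula (1) again, and it is $o(R^2)$. Altogether,
$$I(W)\le\theta\big(\mathrm{val}(W)+o(1)\big).\tag{11}$$

In the Yes case, use the promised $W$ and the event $Q=\{|Z_1|>R-\sqrt R\}$. Then $p_1(Q)=1-o(1)$, while
$$p(Q)\le\eta+2e^{-(R-\sqrt R)^2/2}=e^{-(1-o(1))R^2/2}.$$
Data processing gives
$$I(W)\ge\eta D(p_1\|p)\ge\eta\Big(p_1(Q)\log\frac1{p(Q)}-\log2\Big)\ge\theta(1-o(1)).$$

Fix $R$, depending only on $k$ and $\varepsilon$, so that both error terms are at most $\varepsilon$. Then Yes instances have $\mathrm{MMI}(F)\ge(1-\varepsilon)\theta$, and No instances have $\mathrm{MMI}(F)\le(\alpha_k+4\varepsilon)\theta$. Since $\varepsilon$ is arbitrary, the first claim follows.

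For the second claim, take $\varepsilon$ so small that $\alpha_k+7\varepsilon$ is at most both 1 and the given ratio. By (11), a precoder attaining the ratio on a Yes instance has $\mathrm{val}(W)\ge\alpha_k+5\varepsilon$. This can be checked in polynomial time and is impossible on a No instance. ∎

Since $\theta$ is a constant, the proof also rules out approximation to an arbitrarily small additive error.

## 7 Conclusion

Applying the Gaussian bottleneck formula to pairwise differences gives a concave program that controls the optimal linear precoder for every input of finite variance. The precoder can be approximated within a constant factor in randomized polynomial time, and approximating it arbitrarily well is NP-hard.

We have not determined the best constant. Our results place it between $1/100$ and $\alpha_1\approx0.516$, and we made no attempt to optimize the first number. The general algorithm also needs the support of the input to be listed, although symmetry can remove this need, as in the binary example of Section 4.3.

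## Appendix: Proofs of Lemmas

### Proof of Lemma 1

Compare the posterior law of $X$ given $Z=z$ with the prior reweighted by $\sqrt{\varphi_x(z)}$. Nonnegativity of their relative entropy gives
$$I(W)\ge-\mathbb E\log\mathbb E'\sqrt{\varphi_{X'}(Z)/\varphi_X(Z)}.$$
Apply Jensen's inequality to the expectation over $Z$ given $X$. Since $\int\sqrt{\varphi_x\varphi_{x'}}=e^{-|HW(x-x')|^2/8}$, we obtain $I(W)\ge B(W)$.

The upper bound follows from the identity $\mathbb ED(\varphi_X\|q)=I(W)+D(P_Z\|q)$.

For the mixture bound, apply Jensen's inequality under $Z\sim\varphi_x$ to the convex functional $f\mapsto\log\int e^{f}d\pi$, with $f(\theta)=\log\big(q_\theta(Z)/\varphi_x(Z)\big)$. ∎

### Proof of Lemma 2

*One group of coordinates.* Put $\tau=1/m$. On $\mathbb R^n$, define
$$q_n=\sum_{\ell\ge0}(1-e^{-\tau^2n/2})\,e^{-\tau^2n\ell/2}\,\mathcal N(0,e^{\tau\ell}\,\mathrm{Id}).$$
Given $y\in\mathbb R^n$, write $\log(1+|y|^2/n)=\tau\ell+s$ with $\ell$ an integer and $0\le s<\tau$. The divergence of $\mathcal N(y,\mathrm{Id})$ from component $\ell$ is $\frac n2(\tau\ell+e^s-1)$. Moreover $e^s-1\le s+s^2\le(1+\tau)s$. Keeping only this component, with its weight, gives
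$$D\big(\mathcal N(y,\mathrm{Id})\,\|\,q_n\big)\le(1+\tau)\frac n2\log\Big(1+\frac{|y|^2}n\Big)-\log(1-e^{-\tau^2n/2}).\tag{12}$$

*Grouping the rows.* Call the first $\min(k,m^2)$ rows the *head*, and let each head row be a group by itself. Split any remaining rows into consecutive blocks $G_1,\dots,G_r$ of sizes $n_b=m+b-1$, padding the last block with zero rows. Let $q$ be the product of the densities $q_n$ over all groups, with the padded coordinates integrated out. Integrating them out cannot increase divergence.

We sum the last term of (12) over the groups. Since $-\log(1-e^{-t})\le\log(1+1/t)$, the head contributes at most $m^2\log(1+2m^2)$. The block sizes are distinct, so the blocks contribute at most
$$\int_0^\infty-\log(1-e^{-\tau^2t/2})\,dt=\frac{\pi^2m^2}3 .$$
Let $y=HW\delta$ and $E_b=\sum_{i\in G_b}y_i^2$. We obtain
$$D(\varphi_\delta\|q)\le(1+\tau)\Gamma+m^2\log(1+2m^2)+\frac{\pi^2m^2}3,\tag{13}$$
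where
$$\Gamma=\frac12\sum_{j\in\text{head}}\log(1+y_j^2)+\sum_b\frac{n_b}2\log\Big(1+\frac{E_b}{n_b}\Big).$$

*Constructing $S$.* Let $M_b=\sum_{i\in G_b}h_i^2w_iw_i^T$, with $M_b=0$ if block $b$ does not exist. Define
$$h_j^2S_j=\begin{cases}h_j^2w_jw_j^T+M_1/m^2,&j\in\text{head},\\ M_{b+1}/n_b,&j\in G_b.\end{cases}$$
Each matrix $h_i^2w_iw_i^T$ has been distributed, with weights summing to one, among rows $j\le i$. Hence $u_S(\delta)=|y|^2$. Those rows have $h_j\ge h_i$, so $\sum_j\mathrm{Tr}\,S_j\le\sum_i|w_i|^2\le F$.

*Comparing $\Gamma$ with $A_S$.* Put $v_j=h_j^2\delta^TS_j\delta$. On the head, $v_j\ge y_j^2$. For $b\ge2$, we have $1\le n_b/n_{b-1}\le1+\tau$, so
$$n_b\log(1+E_b/n_b)\le(1+\tau)\sum_{j\in G_{b-1}}\log(1+v_j).$$
If block 1 exists, the head has $m^2$ rows, each with $v_j\ge E_1/m^2$. Therefore
$$m\log(1+E_1/m)\le m\log m+m\log(1+E_1/m^2)\le m\log m+\tau\sum_{j\in\text{head}}\log(1+v_j).$$
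Adding these bounds gives $\Gamma\le(1+\tau)A_S(\delta)+\frac m2\log m$. Substituting into (13) finishes the proof. ∎

### Proof of Lemma 3

It suffices to prove $\Lambda(S)\le47J$ for every positive $J\ge\mathbb EB(W)$. If $J>0.1$, this follows from $\Lambda\le c$. Assume that $J\le0.1$, and choose $x_0$ in the support of $X$ with $\mathbb E_W\beta_W(x_0)\le J$.

Fix $W$ and $x$. Put $K(x,x')=e^{-|HW(x-x')|^2/8}$ and $Y=|HW(x-x_0)|^2$. The triangle inequality gives $K(x,x')K(x',x_0)\le e^{-Y/16}$. Since $K\le1$, it follows that
$$K(x,x')\le e^{-Y/16}+1-K(x_0,x').$$
Averaging over $x'$ gives $e^{-\beta_W(x)}\le e^{-Y/16}+\beta_W(x_0)$. For $s\ge0$, multiply by $e^{\min\{s,Y/16\}}$ and use $1+t\le e^t$. This yields
$$\min\{s,Y/16\}\le\beta_W(x)+e^s\beta_W(x_0).\tag{14}$$

Let $u=u_S(x-x_0)$, and choose
$$s=s(x)=\min\{u/16,L\},\qquad L=\tfrac18\big(c+\log(1/J)\big).$$
If $u>0$, then $Y/u$ is a convex combination of squared standard Gaussians. By concavity of $\min\{1,\cdot\}$,
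$$\mathbb E_W\min\{s,Y/16\}\ge s\,\mathbb E_W\min\{1,Y/u\}\ge\alpha_1s .$$
This bound is trivial if $u=0$. Convexity of the exponential also gives $e^s\le1+s(1+e^L)/2$. Averaging (14) over $W$ and $x$, we find
$$\Big(\alpha_1-\frac{J+Je^L}2\Big)\,\mathbb E\,s(X)\le2J .$$
Here $Je^L=e^{0.55}J^{7/8}<0.232$, so the factor in parentheses exceeds $0.35$. Taking $\eta=J$ in the definition of $\Lambda$ gives
$$\Lambda(S)\le-\log(1-J)+8\,\mathbb E\,s(X)\le1.06J+\frac{16J}{0.35}<47J .\qquad∎$$

### Proof of Lemma 4

*The source problem.* A Label Cover instance has a regular graph $(V,E)$ and a map $\pi_{e,v}:[n]\to[n']$ for every edge $e$ and endpoint $v$. A labeling $V\to[n]$ satisfies an edge if the labels of its two endpoints have the same image.

We use the Smooth Label Cover theorem of [14], in the form given in [13]. For all $\zeta,\gamma>0$ there are constants $t=t(\zeta)$, $n$ and $n'$ for which it is NP-hard to distinguish fully satisfiable instances from those where every labeling satisfies less than a $\zeta$ fraction of the edges. The instances have three properties:

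1. Every fiber of every $\pi_{e,v}$ has size at most $t$.
2. For each $v$ and each pair $i\ne i'$, at most a $\gamma$ fraction of the edges $e$ at $v$ have $\pi_{e,v}(i)=\pi_{e,v}(i')$.
3. Every set of at least $\varepsilon|V|$ vertices spans at least $\varepsilon^2|E|/2$ edges.

*Parameters.* By the Lindeberg central limit theorem and compactness, there is $\omega=\omega(k,\varepsilon)>0$ with the following property. Let $b_i\in\mathbb R^k$ be any finite family with $\sum_i|b_i|^2\le1/\varepsilon$ and $\max_i|b_i|\le\omega$. Then $\mathbb E\min\{|\sum_i\sigma_ib_i|^2,1\}$ changes by at most $\varepsilon$ when independent uniform signs $\sigma_i$ are replaced by independent standard Gaussians. Choose, in this order,
$$\ell=\frac4{\varepsilon\omega^2},\qquad\zeta=\frac{\varepsilon^2}{4\ell^2},\qquad t=t(\zeta),\qquad\ell'=\frac{16t^2}{\varepsilon\omega^2},\qquad\gamma=\frac{\varepsilon^2}{4\ell'^2}.$$

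*The reduction.* Let $\Pi$ be the orthogonal projection onto the subspace of $\mathbb R^{V\times[n]}$ defined by
$$\sum_{i\in\pi_{e,v}^{-1}(l)}b_{v,i}=\sum_{i\in\pi_{e,v'}^{-1}(l)}b_{v',i}\qquad(e=vv'\in E,\ l\in[n']).\tag{15}$$
List the vectors $a_{v,\sigma}=\Pi(e_v\otimes\sigma)$ for $v\in V$ and $\sigma\in\{\pm1\}^n$, and put $F=|V|$. The list is rational and computable in polynomial time.

For $W$ within the budget, let $b_{v,i}\in\mathbb R^k$ be the columns of $W\Pi$. They satisfy (15), and $Wa_{v,\sigma}=\sum_i\sigma_ib_{v,i}$. With $r_v=\sum_i|b_{v,i}|^2$, we have $\mathbb E|Wa|^2=\mathbb E_vr_v\le1$, as required.

*The Yes case.* Let the first row of $W$ be the indicator vector of a satisfying labeling, and let the other rows vanish. This row satisfies (15) and has squared norm $|V|$. Hence $Wa_{v,\sigma}=\pm e_1$ for all $v$ and $\sigma$.

*The No case.* Let $V_0$ be the set of vertices with $r_v\le1/\varepsilon$ and $\max_i|b_{v,i}|>\omega$. We claim that $|V_0|<\varepsilon|V|$.

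Suppose otherwise. Give each $v\in V_0$ a short list $\{i:|b_{v,i}|\ge\omega/2\}$ and a long list $\{i:|b_{v,i}|\ge\omega/(4t)\}$. Their sizes are at most $\ell$ and $\ell'$. Call an edge inside $V_0$ *good* if each of its two maps is injective on the long list of the corresponding endpoint. By properties 2 and 3 and regularity, the good edges form at least a fraction $\varepsilon^2/2-\gamma\ell'^2=\varepsilon^2/4$ of all edges.

On a good edge $e=vv'$, choose $i$ with $|b_{v,i}|>\omega$, and put $l=\pi_{e,v}(i)$. In any fiber, the terms outside the long list have total norm at most $\omega/4$. The left side of (15) therefore has norm greater than $3\omega/4$. The right side contains at most one term from the long list of $v'$, so such a term exists and has norm greater than $\omega/2$. Thus the two short lists contain labels that satisfy $e$.

Choosing labels independently and uniformly from the short lists now satisfies an expected fraction at least $\varepsilon^2/(4\ell^2)=\zeta$ of the edges. This contradiction proves the claim.

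At most an $\varepsilon$ fraction of the vertices have $r_v>1/\varepsilon$. For every other vertex outside $V_0$, the choice of $\omega$ gives
$$\mathbb E_\sigma\min\{|Wa_{v,\sigma}|^2,1\}\le\mathbb E\min\Big\{\sum_{j=1}^k\lambda_jg_j^2,\,1\Big\}+\varepsilon,$$
where the $g_j$ are independent standard Gaussians and the $\lambda_j$ are the eigenvalues of $\sum_ib_{v,i}b_{v,i}^T$. The expectation on the right is symmetric and concave in $\lambda$. It is therefore at most $\psi(r_v)$, where $\psi(r)=\mathbb E\min\{r\chi_k^2/k,1\}$. Since $\psi$ is nonnegative, increasing and concave,
$$\mathrm{val}(W)\le3\varepsilon+\mathbb E_v\psi(r_v)\le3\varepsilon+\psi(1)=\alpha_k+3\varepsilon .\qquad∎$$
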